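\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Output feedback stabilization of the linearized Korteweg--de Vries equation on a domain of unknown length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the linearized Korteweg--de Vries (KdV) equation on $(0,L)$ with two inputs at the right endpoint and two measured traces at the left endpoint. Batal and \"Ozsar\i{} stabilized this system with an observer whose gains are computed from $L$, and showed that one input and one measurement are enough. We ask what can be done when $L$ is unknown. We give one explicit compensator, a scalar ordinary differential equation, that exponentially stabilizes the system for every $L>0$, critical or not. It works for all $L^2$ data, gives a decay rate of at least $c(1+L)^{-3}$, and also stabilizes small solutions of the nonlinear equation. Among linear time-invariant compensators with meromorphic transfer function, this is optimal in three respects. First, a compensator that uses only one of the inputs or only one of the traces, and that stabilizes the length $2\pi$, makes every sufficiently long domain unstable. Second, no real static feedback stabilizes the length $2\pi$. Third, the decay rate $r(L)$ of any compensator independent of $L$ satisfies $\liminf_{L\to\infty}L^3r(L)\le 2\pi^2$.
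\end{abstract}

\section{Introduction}

This paper concerns the linearized KdV equation on $\Omega=(0,L)$,
\begin{equation}\label{plant}
\begin{cases}
u_t+u_x+u_{xxx}=0 & \text{in }\Omega\times\mathbb{R}_+,\\
u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t) & \text{in }\mathbb{R}_+,\\
u(x,0)=u_0(x) & \text{in }\Omega,
\end{cases}
\end{equation}
and its nonlinear counterpart, whose main equation is
\begin{equation}\label{nonlinear}
u_t+u_x+u_{xxx}+uu_x=0.
\end{equation}
The inputs $U$ and $V$ have to be computed from measurements taken at the opposite end,
\[
y(t)=\big(u_{xx}(0,t),\,u_x(0,t)\big)^{\mathsf T}.
\]
When $U=V=0$, the $L^2$-norm does not increase. However, \eqref{plant} has undamped solutions if $L$ is one of Rosier's \emph{critical lengths} $2\pi\sqrt{(j^2+jl+l^2)/3}$, where $j,l\ge1$ are integers \cite{Ros}.

Batal and \"Ozsar\i{} \cite{BO} stabilized \eqref{plant} from $y$ for each given $L$. Their compensator contains a second KdV equation on $(0,L)$, which serves as an observer. Its gains come from the pseudo-backstepping kernels of \cite{OB}, and the decay estimate involves the $H^3$-norm of the initial observer error. They also showed that the input $U$ and the measurement $u_{xx}(0,t)$ suffice, at the price of a smaller rate \cite[Section 4]{BO}. Their method does not need to know whether $L$ is critical, but it does need the value of $L$. This leads to the following question.

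\begin{prob}\label{prob}
Is there one output feedback that exponentially stabilizes \eqref{plant} for all $L>0$? If so, can it still be reduced to one input and one measurement, and how fast can the decay be?
\end{prob}

We will show that the first question is answered by the compensator
\begin{equation}\label{comp}
\begin{cases}
z'(t)=-4z(t)+3u_x(0,t)+\frac{3}{10}u_{xx}(0,t),\qquad z(0)=z_0,\\[2pt]
U(t)=\frac1{10}z(t),\qquad V(t)=-z(t).
\end{cases}
\end{equation}
We will also show that, for linear time-invariant laws, the reduction is no longer possible and the best rate that can be guaranteed on all long domains is of order $L^{-3}$.

Here is the motivation for \eqref{comp}. An undamped mode $v$ satisfies $v''(L)=\zeta v''(0)$, where $\zeta$ is a cube root of unity. To damp it, $U$ should be roughly in phase with $u_{xx}(L,t)$. The sensor sees only $u_{xx}(0,t)$, and the same frequency occurs with all three values of $\zeta$ as $L$ varies. These three numbers do not lie in an open half-plane, so no fixed phase suits all of them. The loop from $u_x(0,t)$ to $V$ does not damp such a mode by itself, but it changes the response to $U$. At frequency $\omega$ it replaces $\zeta$ with a number of the form $(4-i\omega)\zeta^{\pm1}+3$. These numbers have positive real part at every frequency where an undamped mode can occur.

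\subsection{Further remarks on the literature}

On noncritical lengths the uncontrolled system is exponentially stable \cite{PVZ}. Niu and Xiang \cite{NX} recently proved that its rate vanishes like the square of the distance to a given critical length. Coron and L\"u \cite{CL} obtained arbitrary rates by state feedback through $V$ when $L$ is known and noncritical. Controllability through $U$ was studied in \cite{GG,Ng}. Marx and Cerpa \cite{MC} designed an observer-based feedback acting at the left endpoint, again for a known length.

Some feedback laws in the literature do not involve $L$. The law $V=\alpha u_x(0,t)$ of Zhang \cite{Zh} and its delayed version \cite{BCV} use a left measurement, but they leave the undamped modes of the linear system unchanged. The dissipative laws of \cite{LK,JZ} use traces at the actuated endpoint, which are not available here. To our knowledge, neither a law based on $y$ that works for all lengths nor an obstruction to such laws was known.

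Our obstructions borrow two ideas from delay equations. One is the link between delay-independent stability and polynomials without zeros in a polydisc \cite{Ka,HIT}. The other is the rescaling of the spectrum for large delays \cite{LWY}.

\subsection{Preliminaries, notation, and main results}

We set $H=L^2(\Omega)\times\mathbb{C}$ and $X_T=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. We write $a\lesssim b$ for $a\le Cb$, and indicate in each section what $C$ may depend on. We need the following estimate of Bona, Sun and Zhang \cite[Section 2]{BSZ}; see also \cite[Section 3]{Ng}.

\begin{lem}[\cite{BSZ}]\label{BSZ}
Let $L,T>0$. Every solution $u\in C([0,T];H^3(\Omega))\cap C^1([0,T];L^2(\Omega))$ of \eqref{plant} satisfies
\[
\|u\|_{X_T}\le C_{L,T}\big(\|u_0\|_{L^2(\Omega)}+\|U\|_{H^{1/3}(0,T)}+\|V\|_{L^2(0,T)}\big).
\]
\end{lem}

Our first result is the following.

\begin{thm}\label{main}
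There is an absolute constant $c>0$ with the following properties for every $L>0$.
\begin{enumerate}
\item[(i)] The closed loop system \eqref{plant}, \eqref{comp} generates a $C_0$-semigroup on $H$. For all $(u_0,z_0)\in H$ we have $u\in X_T$ for every $T>0$, and
\begin{equation}\label{decay}
\|u(t)\|_{L^2(\Omega)}+|z(t)|\le C_L\,e^{-ct/(1+L)^3}\big(\|u_0\|_{L^2(\Omega)}+|z_0|\big),\qquad t\ge0.
\end{equation}
\item[(ii)] Let the main equation be \eqref{nonlinear}. There is $\delta_L>0$ such that, for $\|(u_0,z_0)\|_H\le\delta_L$, the closed loop system has a unique mild solution with $u\in X_T$ for every $T>0$, and this solution satisfies \eqref{decay}.
\end{enumerate}
\end{thm}

To state the obstructions, we call a \emph{compensator} any $2\times2$ matrix function $K(s)$ that is meromorphic in a connected open neighborhood of $\{\Re s\ge0\}$ and does not depend on $L$. It is the transfer function from $y$ to $(U,V)^{\mathsf T}$. We do not require $K$ to be rational, proper or stable, so delays and infinite-dimensional observers are allowed.

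A point $s$ is a \emph{mode} at length $L$ if $K$ is holomorphic at $s$ and \eqref{plant} has a solution $e^{st}v(x)\not\equiv0$ with $(U,V)^{\mathsf T}=K(s)y$. We define
\[
r_K(L)=-\sup\{\Re s:\ s\text{ is a mode at length }L\}.
\]
Exponential stability with rate $r$ requires $r\le r_K(L)$. If $r_K(L)<0$, there is an exponentially growing mode. Using only one of the inputs means that a row of $K$ vanishes identically. Using only one of the traces means that a column does.

\begin{thm}\label{single}
\begin{enumerate}
\item[(i)] Let $K$ be a compensator with a zero row or a zero column. Then either $s=0$ is a mode at each of the lengths $2\pi,4\pi,6\pi,\dots$, or there are $c_K,L_K>0$ such that
\[
r_K(L)\le-c_K/L\qquad\text{for all }L\ge L_K.
\]
In particular, if $K$ stabilizes the length $2\pi$, it destabilizes every sufficiently large length.
\item[(ii)] If $K$ is a constant real matrix, then $r_K(2\pi)\le0$.
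\end{enumerate}
\end{thm}

\begin{thm}\label{rate}
Every compensator satisfies $\displaystyle\liminf_{L\to\infty}L^3r_K(L)\le2\pi^2$.
\end{thm}

Thus, within this class, \eqref{comp} uses the smallest possible numbers of inputs, measured traces and internal states, and the exponent $3$ in \eqref{decay} cannot be lowered.

All proofs use the same characteristic function. Let $p(\xi)=\xi^3+\xi$, and let $\phi(x,s)$ solve
\[
\phi'''+\phi'+s\phi=0,\qquad \phi(0)=\phi'(0)=0,\quad\phi''(0)=1,
\]
where primes denote derivatives in $x$. Put $\phi^*(x,s)=\phi(-x,s)=\phi(x,-s)$. If the roots $\xi_0,\xi_1,\xi_2$ of $p(\xi)+s$ are distinct, then
\begin{equation}\label{residue}
\phi(x,s)=\sum_{j=0}^2\frac{e^{\xi_jx}}{p'(\xi_j)},\qquad \xi_0+\xi_1+\xi_2=0.
\end{equation}
For $W=\phi'^2-\phi\phi''$, differentiation gives $W'=\phi'\phi''+\phi\phi'+s\phi^2$, then $W''=\phi''^2+\phi\phi''+s\phi\phi'$, and then $W'''+W'=sW$. Comparing the values at $x=0$, we find that $W=\phi^*$. Hence
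\begin{equation}\label{wronskian}
\phi^*=\phi'^2-\phi\phi'',\qquad (\phi^*)''=\phi''^2+\phi\phi''+s\phi\phi'.
\end{equation}

The exponential solutions of the main equation that vanish at $x=0$ are $u=e^{st}(a\phi+b\phi')$. They satisfy $y=e^{st}(a,b)^{\mathsf T}$ and
\[
\binom UV=M_L(s)y,\qquad M_L(s)=\begin{pmatrix}\phi&\phi'\\ \phi'&\phi''\end{pmatrix}(L,s).
\]
By \eqref{wronskian}, the modes are therefore the zeros, away from the poles of $K$, of
\begin{equation}\label{F}
F_L:=-\det(M_L-K)=\phi^*+K_{22}\phi-(K_{12}+K_{21})\phi'+K_{11}\phi''-\det K,
\end{equation}
where the functions on the right are evaluated at $x=L$.

For a finite-dimensional law $z'=A_cz+B_cy$, $(U,V)^{\mathsf T}=C_cz+D_cy$, the closed loop eigenvalue problem is a square linear system in $(z,a,b)$. Its determinant is $-\det(s-A_c)F_L(s)$, so every mode is an eigenvalue. For \eqref{comp} we have $K(s)=\frac{3}{s+4}\left(\begin{smallmatrix}1/100&1/10\\-1/10&-1\end{smallmatrix}\right)$, and the eigenvalues are the zeros of
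\begin{equation}\label{Delta}
\Delta_L(s)=(s+4)\phi^*(L,s)-3\phi(L,s)+\eps\phi''(L,s),\qquad \eps=\tfrac3{100}.
\end{equation}

Finally, we set $\omega_c=2/(3\sqrt3)$. The three roots of $p(\xi)+i\omega$, with $\omega$ real, are all purely imaginary exactly when $|\omega|\le\omega_c$.

\section{Linearized model}

We first describe the roots of $p(\xi)+s$ when $\Re s\ge0$ and $|s|$ is large. Let $\rho=s^{1/3}$ with $|\arg\rho|\le\pi/6$. The roots are $\xi_0=-\rho+O(|\rho|^{-1})$ and $\xi_{1,2}=e^{\pm i\pi/3}\rho+O(|\rho|^{-1})$. No root is purely imaginary when $\Re s>0$. By continuity from real $s$, we get
\begin{equation}\label{roots}
\Re\xi_0\le-|\rho|/2,\qquad 0\le\Re\xi_j\le-\Re\xi_0\quad(j=1,2).
\end{equation}

\subsection{Wellposedness}

In this subsection, constants may depend on $L$. With $\Psi=(u,z)$, the closed loop system is $\Psi'=\A\Psi$, where
\begin{align*}
\A(u,z)&=\big(-u'''-u',\ -4z+3u'(0)+\tfrac3{10}u''(0)\big),\\
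D(\A)&=\{(u,z)\in H^3(\Omega)\times\mathbb{C}:\ u(0)=0,\ u(L)=z/10,\ u'(L)=-z\}.
\end{align*}
This operator is closed and densely defined. We write $\R(s)=(s-\A)^{-1}$ and $(f*g)(x)=\int_0^xf(x-x')g(x')\,dx'$.

\begin{lem}\label{resolvent}
The spectrum of $\A$ is the zero set of $\Delta_L$. If $\Re s\ge0$ and $|s|$ is large enough, then $\R(s)$ exists, and $(u,z)=\R(s)(f,g)$ satisfies
\begin{equation}\label{resest}
|s|^{2/3}\|u\|_{L^2(\Omega)}+|s||z|\lesssim\|(f,g)\|_H.
\end{equation}
\end{lem}

\begin{proof}
A solution of $(s-\A)(u,z)=(f,g)$ has the form $u=a\phi+b\phi'+\phi*f$, with $a=u''(0)$ and $b=u'(0)$. The remaining three conditions form a linear system for $(z,a,b)$ with determinant $-\Delta_L(s)$. This proves the first claim. It now suffices to prove \eqref{resest} as an a priori estimate, since that also excludes eigenvalues.

Let $G_j=u''+\xi_ju'+(\xi_j^2+1)u$ and $d=u''(L)$. Then
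\[
G_j'=\xi_jG_j+f,\qquad G_j(0)=a+\xi_jb,\qquad G_j(L)=d+O(|\rho|^2|z|).
\]
We integrate the equations for $G_1,G_2$ from the right and the one for $G_0$ from the left. By \eqref{roots} and $|\xi_1-\xi_2|\ge|\rho|$,
\begin{align*}
|a|+|\rho b|&\lesssim|d|+|\rho|^2|z|+\|f\|_{L^2(\Omega)},\\
|d|&\lesssim e^{-|\rho|L/2}(|a|+|\rho b|)+|\rho|^2|z|+\|f\|_{L^2(\Omega)}.
\end{align*}
For large $|s|$, this gives $|a|+|\rho b|+|d|\lesssim|\rho|^2|z|+\|f\|_{L^2(\Omega)}$. Inserting this in $(s+4)z=g+3b+\frac3{10}a$, we obtain $|s||z|\lesssim\|(f,g)\|_H$. The same integrations then give $\|G_j\|_{L^\infty(\Omega)}\lesssim\|(f,g)\|_H$. The bound on $u$ follows from the identity $u=\sum_jG_j/p'(\xi_j)$.
\end{proof}

\begin{lem}\label{generation}
$\A$ generates a $C_0$-semigroup on $H$. For every $T>0$, the first component of $e^{t\A}\Psi_0$ satisfies $\|u\|_{X_T}\le C_{L,T}\|\Psi_0\|_H$.
\end{lem}

\begin{proof}
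Fix $\sigma>0$ such that \eqref{resest} holds for $\Re s\ge\sigma$. For $\Psi_0$ in the dense subspace $D(\A^3)$, set
\[
\Psi(t)=\Psi_0+t\A\Psi_0+\frac{t^2}2\A^2\Psi_0+\frac1{2\pi i}\int_{\Re s=\sigma}\frac{e^{st}}{s^3}\R(s)\A^3\Psi_0\,ds.
\]
Then $\Psi=(u,z)$ is a classical solution with $\Psi(0)=\Psi_0$. It is $O(e^{\sigma t})$, and its Laplace transform is $\R(s)\Psi_0$. By \eqref{resest}, the Laplace transform of $z$ is bounded by $C\|\Psi_0\|_H/|s|$. Plancherel's theorem therefore gives
\[
\|e^{-2\sigma t}z\mathbf 1_{t>0}\|_{H^{1/3}(\mathbb{R})}\lesssim\|\Psi_0\|_H.
\]
Applying Lemma \ref{BSZ} on successive unit intervals, we get $\|u\|_{X_T}\lesssim e^{CT}\|\Psi_0\|_H$.

To bound $z$ pointwise, choose a smooth function $\chi$ that vanishes near $L$ and has $\chi(0)=\frac3{10}$, $\chi'(0)=-3$. Integration by parts gives
\[
\frac d{dt}\Big(z-\int_0^L\chi u\,dx\Big)=-4z-\int_0^L(\chi'''+\chi')u\,dx.
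\]
Hence $\|\Psi(t)\|_H\lesssim e^{Ct}\|\Psi_0\|_H$. By density, the maps $\Psi_0\mapsto\Psi(t)$ extend to a strongly continuous, exponentially bounded family of operators on $H$ whose Laplace transform is the resolvent of $\A$. Such a family is a $C_0$-semigroup with generator $\A$ \cite[Theorem 3.1.7]{ABHN}.
\end{proof}

\subsection{Stabilization}

In the three lemmas of this subsection, all constants are absolute. We first bound $\Delta_L$ from below on the imaginary axis. Since $\Delta_L(\bar s)=\overline{\Delta_L(s)}$, it is enough to consider $s=i\omega$ with $\omega\ge0$.

Write $\omega=k^3-k$ with $k\ge1$. The roots of $p(\xi)+i\omega$ are $ik$ and $-ik/2\pm\mu$, where $\mu^2=3k^2/4-1$ and $\beta:=\Re\mu\ge0$. Set
\[
N=3k^2-1,\qquad S(x)=\frac{\sinh\mu x}{\mu},\qquad E(x)=\sqrt{1+NS(x)^2},
\]
with $S(x)=x$ if $\mu=0$. The function $S$ is real, and $S'^2=1+\mu^2S^2$. Checking initial values, we find
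\[
N\phi=e^{-ikx/2}\big(S'+\tfrac{3ik}2S\big)-e^{ikx},\qquad
\phi''+k^2\phi=e^{-ikx/2}\big(S'+\tfrac{ik}2S\big).
\]
The first bracket has modulus $E$. The second has modulus $\sqrt{1+(k^2-1)S^2}$, which lies between $1$ and $E$. Therefore
\begin{equation}\label{sizes}
\big|N|\phi|-E\big|\le1,\qquad 1-k^2|\phi|\le|\phi''|\le1+4k^2|\phi|.
\end{equation}

\begin{lem}\label{axis}
There is $c_0>0$ such that $|\Delta_L(i\omega)|\ge c_0e^{\beta L}$ for all $L>0$ and $\omega\ge0$.
\end{lem}

\begin{proof}
Let $(A,B,D)=(\phi,\phi',\phi'')(L,i\omega)$ and $m=4+i\omega$. On the imaginary axis $\phi^*=\bar\phi$, so
\[
\Delta:=\Delta_L(i\omega)=m\bar A-3A+\eps D.
\]
We have $|m|-3\ge k^2/2$, because $|m|^2-(3+k^2/2)^2=(k^2-2)^2(k^2+\frac74)+k^2$. With \eqref{sizes}, this gives
\begin{equation}\label{large}
|\Delta|\ge(\tfrac12-4\eps)k^2|A|-\eps\ge\tfrac38k^2|A|-\eps.
\end{equation}
Also $e^{\beta L}/2\le E(L)\le1+3k^2|A|$. It is therefore enough to bound $|\Delta|$ from below by a positive constant. We may assume that $|\Delta|\le\eps/4$. Then \eqref{large} and \eqref{sizes} imply
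\begin{equation}\label{small}
k^2|A|\le\tfrac1{10},\qquad \tfrac9{10}\le|D|\le\tfrac75.
\end{equation}

\emph{Case 1: $\omega\ge\omega_c$.} Here $k^2\ge4/3$, so $\mu$ is real, $S(L)\ge L$ and $N\ge9k^2/4$. From $E(L)\le13/10$ we get $k^2L^2\le1/3$. Thus $L^2\le1/4$ and $\omega L^3\le1/5$, so that $L^2/2+\omega L^3/6\le1/6$. The identity $\phi''(x)=1-\phi(x)-i\omega\int_0^x\phi$ now gives
\[
|\phi''(x)-1|\le\frac{x^2}{6L^2}\max_{[0,L]}|\phi''|,\qquad 0\le x\le L.
\]
It follows that $\max_{[0,L]}|\phi''|\le6/5$, and hence that $|D-1|\le1/5$ and $|A-L^2/2|\le L^2/60$.

Put $J=(1+i\omega)L^2/2$. Since $|m|+3\le7|1+i\omega|$, we obtain $|\Delta-(J+\eps)|\le\frac7{30}(|J|+\eps)$. Since $\Re J>0$, we have $|J+\eps|\ge(|J|+\eps)/\sqrt2$. Together these give $|\Delta|>\eps/4$, so this case does not occur.

\emph{Case 2: $0\le\omega\le\omega_c$.} The quantity $2\Re(\phi''\bar\phi)-|\phi'|^2+|\phi|^2$ is constant in $x$ and vanishes at $x=0$. This fact and \eqref{wronskian} give two relations that do not involve $L$:
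\begin{equation}\label{algebra}
|B|^2=|A|^2+2\Re(D\bar A),\qquad \bar D=D^2+AD+i\omega AB.
\end{equation}
The points $(A,B,D,\omega)\in\mathbb{C}^3\times[0,\omega_c]$ that satisfy \eqref{small} and \eqref{algebra} form a compact set. It suffices to show that $m\bar A-3A+\eps D$ has no zero on this set.

Suppose that it vanishes at some point. Since $|m|\ge4$, we have $|A|\le\eps|D|$. The first relation in \eqref{algebra} then gives $|B|\le|D|/4$, and the second gives
\[
|\bar D-D^2|\le\eps(1+\omega_c/4)|D|^2\le|D|^2/30.
\]
Write $D=|D|e^{i\theta}$. Then $3\theta$ is within $\arcsin\frac1{30}$ of $2\pi\mathbb{Z}$, so $e^{2i\theta}$ is within $\frac1{40}$ of a cube root of unity $\zeta$. For each of the three values of $\zeta$,
\[
\Re(\bar m\zeta)\ge-2-\tfrac{\sqrt3}2\omega_c=-\tfrac73.
\]
Consequently, $h:=\bar me^{2i\theta}+3$ satisfies $\Re h\ge\frac23-\frac{|m|}{40}>\frac12$.

Next, we solve the equation $m\bar A-3A=-\eps D$ together with its conjugate. With $n=|m|^2-9$, the result is $n\bar A=-\eps h\bar D$. Moreover, $|h|^2/n\le(|m|+3)/(|m|-3)\le7$. The first relation in \eqref{algebra} becomes
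\[
|B|^2=\frac{\eps|D|^2}{n}\Big(\frac{\eps|h|^2}{n}-2\Re h\Big)\le\frac{\eps|D|^2}{n}(7\eps-1)<0,
\]
which is impossible.
\end{proof}

\begin{lem}\label{halfplane}
For every $L>0$, the function $\Delta_L$ has no zero with $\Re s\ge0$.
\end{lem}

\begin{proof}
Let $\Re s\ge0$, and let $|s|$ and $|s|L^3$ both exceed a large constant $R_0$. By \eqref{residue} and \eqref{roots},
\[
|\phi^*(L,s)|\gtrsim|\rho|^{-2}|e^{-\xi_0L}|,\qquad |\rho|^2|\phi(L,s)|+|\phi''(L,s)|\lesssim|e^{-\xi_0L}|.
\]
The first term of \eqref{Delta} then dominates, so $\Delta_L(s)\ne0$. By Lemma \ref{axis} and the argument principle, the number of zeros with $\Re s\ge0$ is locally constant in $L$. It is therefore the same for all $L>0$.

Suppose that this number is positive. Take $L_n\to0$ and zeros $s_n$ of $\Delta_{L_n}$ with $\Re s_n\ge0$. The numbers $s_nL_n^3$ are bounded by the first step, so we may assume that they converge to some $\sigma$ with $\Re\sigma\ge0$. The functions $v_n(x)=L_n^{-2}\phi(L_nx,s_n)$ converge in $C^2[-1,1]$ to the solution of
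\[
v'''+\sigma v=0,\qquad v(0)=v'(0)=0,\quad v''(0)=1.
\]
We have $v(-1)\neq0$. Otherwise, multiplying by $(1+x)\bar v$ and integrating over $(-1,0)$ would give
\[
\frac32\int_{-1}^0|v'|^2dx+\Re\sigma\int_{-1}^0(1+x)|v|^2dx=0,
\]
which forces $v=0$.

The equation $\Delta_{L_n}(s_n)=0$ reads
\[
s_nL_n^2v_n(-1)+\eps v_n''(1)=O(L_n^2).
\]
Thus $s_nL_n^2$ is bounded, so $\sigma=0$ and $v=x^2/2$. But then $s_nL_n^2\to-2\eps$, which contradicts $\Re s_n\ge0$.
\end{proof}

\begin{lem}\label{strip}
There is $c>0$ such that, for every $L>0$, the function $\Delta_L$ has no zero with $\Re s\ge-c(1+L)^{-3}$.
\end{lem}

\begin{proof}
Let $s=i\omega+\delta$, where $\omega\ge0$ and $-c(1+L)^{-3}\le\delta\le0$. Write $\psi=\phi(\cdot,i\omega)$, $\phi=\phi(\cdot,s)$ and $\phi^*=\phi^*(\cdot,s)$. We use the norm $[f]=\max_{[0,L]}e^{-\beta x}|f(x)|$, which satisfies $[f*g]\le L[f][g]$.

For $k\le2$ we have $|S(x)|\le xe^{\beta x}$, and for $k\ge2$ we have $|S(x)|\le e^{\beta x}/\mu$. In both cases $[E]\lesssim1+L$. By \eqref{sizes},
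\[
[\psi]\lesssim k^{-2}(1+L),\qquad[\psi'']\lesssim1+L.
\]
Variation of constants gives
\[
\phi=\psi-\delta\,\psi*\phi,\qquad \phi^*=\bar\psi+\delta\,\bar\psi*\phi^*,\qquad \phi''=\psi''-\delta\,\psi''*\phi.
\]
If $c$ is small, then $|\delta|L[\psi]\le1/2$, so $[\phi]$ and $[\phi^*]$ are at most $2[\psi]$. Hence
\[
k^4[\phi-\psi]+k^4[\phi^*-\bar\psi]+k^2[\phi''-\psi'']\lesssim|\delta|(1+L)^3.
\]
Since $|4+i\omega|\lesssim k^3$, it follows that
\[
|\Delta_L(s)-\Delta_L(i\omega)|\lesssim|\delta|(1+L)^3e^{\beta L}\le ce^{\beta L}.
\]
For small $c$, Lemma \ref{axis} shows that $\Delta_L(s)\neq0$. Lemma \ref{halfplane} covers the rest of the half-plane.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $r=c(1+L)^{-3}$. By Lemmas \ref{resolvent} and \ref{strip}, $\R(s)$ exists for $\Re s\ge-r$. It is bounded there. Indeed, \eqref{resest} shows that $\|\R(s)\|\to0$ as $|s|\to\infty$ in $\Re s\ge0$, and a Neumann series extends this to $\Re s\ge-r$.

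The Gearhart--Pr\"uss theorem \cite{Pr} states that a $C_0$-semigroup on a Hilbert space is exponentially stable if the resolvent of its generator is bounded on the open right half-plane. We apply it to $\A+r$, which is a generator by Lemma \ref{generation}, and obtain
\begin{equation}\label{strict}
e^{rt}\|e^{t\A}\|\to0\qquad\text{as }t\to\infty.
\end{equation}
This implies \eqref{decay}.
\end{proof}

\section{Nonlinear model}

Theorem \ref{main}(ii) follows by the usual argument based on Kato smoothing \cite{Ros,PVZ}. Fix $L$, let $r=c(1+L)^{-3}$, and use \eqref{strict} to choose $T$ with $\|e^{T\A}\|\le\frac12e^{-rT}$. In this section, constants may depend on $L$ and $T$. A mild solution is a solution $\Psi=(u,z)$ of
\[
\Psi(t)=e^{t\A}\Psi_0-\int_0^te^{(t-\tau)\A}\big(uu_x(\tau),0\big)\,d\tau.
\]
By Lemma \ref{generation} and Minkowski's inequality, the Duhamel integral is bounded from $L^1(0,T;H)$ to $Y_T=X_T\times C[0,T]$. The embedding $H^1(\Omega)\subset L^\infty(\Omega)$ gives
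\[
\|uv_x\|_{L^1(0,T;L^2(\Omega))}\lesssim\|u\|_{L^2(0,T;H^1(\Omega))}\|v\|_{L^2(0,T;H^1(\Omega))}.
\]
For small $\Psi_0$, the contraction principle yields a solution with $\|\Psi\|_{Y_T}\lesssim\|\Psi_0\|_H$. The same estimates on short time intervals give uniqueness in $Y_T$. Moreover, if $\|\Psi_0\|_H\le\delta_L$ and $\delta_L$ is small enough, then
\[
\|\Psi(T)\|_H\le\tfrac12e^{-rT}\|\Psi_0\|_H+C\|\Psi_0\|_H^2\le e^{-rT}\|\Psi_0\|_H.
\]
Repeating the argument on the intervals $[nT,(n+1)T]$ gives a global solution and \eqref{decay}.\qed

\section{Output feedback with a single input or a single boundary measurement}

Let $K$ be any compensator, and set
\[
Q(\xi)=K_{22}-(K_{12}+K_{21})\xi+K_{11}\xi^2.
\]
The coefficients of $Q$ depend on $s$. Suppose that the roots $\xi_0,\xi_1,\xi_2$ are distinct. For $j=1,2$, put $\alpha_j=-p'(\xi_0)/p'(\xi_j)$. By \eqref{residue} and \eqref{F},
\begin{equation}\label{FP}
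p'(\xi_0)e^{\xi_0L}F_L(s)=P_s\big(e^{-\xi_1L},e^{-\xi_2L}\big),
\end{equation}
where
\begin{equation}\label{P}
\begin{split}
P_s(Z_1,Z_2)={}&1-\alpha_1Z_1^2Z_2-\alpha_2Z_1Z_2^2-\alpha_2Q(\xi_2)Z_1-\alpha_1Q(\xi_1)Z_2\\
&-p'(\xi_0)(\det K)Z_1Z_2+Q(\xi_0)Z_1^2Z_2^2.
\end{split}
\end{equation}
The polynomial $P_s$ does not depend on $L$.

For $s=i\omega$ with $|\omega|<\omega_c$, we label the roots so that $\Im\xi_2<\Im\xi_0<\Im\xi_1$. Then $p'(\xi_0)$ is positive, while $p'(\xi_1)$ and $p'(\xi_2)$ are negative. The roots are holomorphic near $i\omega$, and
\[
a_j:=\frac{d\xi_j}{ds}(i\omega)=-\frac1{p'(\xi_j)}>0,\qquad j=1,2.
\]

\begin{lem}\label{bidisc}
Suppose that
\begin{equation}\label{hyp}
\limsup_{L\to\infty}L\,r_K(L)\ge0.
\end{equation}
Then $K$ has no pole on $i[-\omega_c,\omega_c]$. Moreover, for every $|\omega|<\omega_c$, the polynomial $P_{i\omega}$ has no zero in the bidisc $\{|Z_1|<1,\ |Z_2|<1\}$, and at $s=i\omega$ we have
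\begin{equation}\label{coeff}
|Q(\xi_0)|\le1,\qquad\alpha_1|Q(\xi_1)|\le1,\qquad\alpha_2|Q(\xi_2)|\le1,\qquad p'(\xi_0)|\det K|\le6.
\end{equation}
\end{lem}

\begin{proof}
The ratio $a_1/a_2$ is real analytic in $\omega$. It equals $1$ at $\omega=0$ and tends to $0$ as $\omega\uparrow\omega_c$. Hence the set of $\omega\in(-\omega_c,\omega_c)$ for which $a_1/a_2$ is irrational and $i\omega$ is not a pole of $K$ is dense. We first take $\omega$ in this set, and write $P=P_{i\omega}$.

Choose $L_n\to\infty$ with $\liminf L_nr_K(L_n)\ge0$. We may assume that $e^{-\xi_j(i\omega)L_n}\to w_j$, where $|w_1|=|w_2|=1$. At $L=L_n$ and $s=i\omega+\sigma/L_n$, the right side of \eqref{FP} converges, locally uniformly in $\sigma$, to
\[
f(\sigma)=P\big(w_1e^{-a_1\sigma},w_2e^{-a_2\sigma}\big).
\]
This function tends to $1$ as $\Re\sigma\to\infty$, so it is not identically zero. If it had a zero $\sigma_*$ with $\Re\sigma_*>0$, Hurwitz's theorem would give $L_nr_K(L_n)\le-\Re\sigma_*+o(1)$, a contradiction. So $f$ has no zero with $\Re\sigma>0$, and neither do its vertical translates.

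By Kronecker's theorem, the points $(w_1e^{-ia_1\tau},w_2e^{-ia_2\tau})$, $\tau\in\mathbb{R}$, are dense in the unit torus. A second use of Hurwitz's theorem shows that $P$ has no zero on any of the tori
\[
|Z_1|=e^{-a_1t},\qquad|Z_2|=e^{-a_2t},\qquad t>0.
\]
For $|Z_2|=e^{-a_2t}$, the number of zeros of $P(\cdot,Z_2)$ in $|Z_1|\le e^{-a_1t}$ is therefore independent of $(t,Z_2)$. It is zero for large $t$, because $P(0,0)=1$. The same holds with the variables exchanged. Now fix $t$. The number of zeros of $P(Z_1,\cdot)$ in $|Z_2|\le e^{-a_2t}$ is then constant on the disc $|Z_1|\le e^{-a_1t}$, and it is zero on the boundary of that disc. Letting $t\downarrow0$, we see that $P$ has no zero in the bidisc.

Each of $P(Z,0)$, $P(0,Z)$ and $P(Z,Z)$ is thus a product of factors $1-\lambda Z$ with $|\lambda|\le1$. Their degrees are at most $1$, $1$ and $4$. Reading off their coefficients from \eqref{P} gives \eqref{coeff}.

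It remains to remove the restriction on $\omega$. By \eqref{coeff}, $|Q(\xi_j)/p'(\xi_j)|\le1/p'(\xi_0)$ for $j=0,1,2$. We insert this in Lagrange's formula
\[
Q(\xi)=\sum_{j=0}^2\frac{Q(\xi_j)}{p'(\xi_j)}\prod_{l\ne j}(\xi-\xi_l).
\]
On a dense set of $\omega$, the coefficients of $Q$, as well as $\det K$, are then bounded by
\[
C/p'(\xi_0)\le C'(\omega_c-|\omega|)^{-1/2}.
\]
These functions are meromorphic, so they have no pole on $i[-\omega_c,\omega_c]$. Thus $K_{11}$, $K_{22}$, $K_{12}+K_{21}$ and $K_{12}K_{21}$ are bounded near this segment, and so are $K_{12}$ and $K_{21}$. The other conclusions now extend to all $|\omega|<\omega_c$ by continuity and Hurwitz's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}(i)]
By assumption, $\det K\equiv0$, and either $K_{11}\equiv0$ or $K_{22}\equiv0$. If \eqref{hyp} fails, the second alternative of the theorem holds. Assume \eqref{hyp}. By Lemma \ref{bidisc}, $K$ is holomorphic at $0$. We claim that $K_{11}(0)=0$.

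Only the case $K_{22}\equiv0$ needs a proof. At $s=0$ we have $\xi_0=0$, $\xi_{1,2}=\pm i$ and $\alpha_1=\alpha_2=1/2$. Hence
\[
P_0(Z,Z)=1+K_{11}(0)Z-Z^3.
\]
The three zeros of this cubic have product $1$. By Lemma \ref{bidisc} none lies in the open unit disc, so all have modulus $1$. Their sum is $0$. Taking conjugates, we see that the sum of their reciprocals is also $0$. This sum equals $-K_{11}(0)$, which proves the claim.

Since $\phi(x,0)=1-\cos x$, formula \eqref{F} gives $F_{2\pi n}(0)=K_{11}(0)-\det K(0)=0$ for every $n\ge1$. This is the first alternative.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}(ii)]
Let $L=2\pi$. Suppose first that $Q$ is constant in $\xi$. Then $K_{11}=0$ and $K_{21}=-K_{12}$, so $F_L(0)=-K_{12}^2\le0$. On the positive real axis $F_L$ is real, and it tends to $+\infty$ by \eqref{residue}. Thus it has a zero $s\ge0$.

Suppose now that $Q$ has degree $j\in\{1,2\}$. We use $\xi_1$ as a parameter and set $s=-p(\xi_1)$. Let $\Im\xi_1\to+\infty$, with $0<\Re\xi_1=O(\log|\xi_1|)$. Label the other roots so that $\xi_2=e^{-2\pi i/3}\xi_1+o(1)$. Then $e^{-\xi_2L}$ is exponentially small, and $\alpha_2$ has a nonzero limit. For some constant $\gamma\neq0$, the right side of \eqref{FP} equals
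\[
1-\gamma\xi_1^je^{-\xi_1L}(1+o(1))+o(1).
\]
Put $\xi_1L=2\pi in+\log\big(\gamma(in)^j\big)+\tau$, with the principal logarithm. As $n\to\infty$, the expression above converges to $1-e^{-\tau}$ locally uniformly in $\tau$. By Hurwitz's theorem, it has zeros $\tau_n\to0$. The corresponding modes satisfy
\[
\Re s=\Re\xi_1\,\big(3(\Im\xi_1)^2-(\Re\xi_1)^2-1\big)\to+\infty.\qedhere
\]
\end{proof}

\section{Optimality of the decay rate}

We now prove Theorem \ref{rate} by following one mode close to $s_c=i\omega_c$, where two roots coalesce. Its damping is of order $L^{-3}$ and oscillates with $L$. We show that no compensator can keep it above a fixed level.

If \eqref{hyp} fails, then $r_K(L)<0$ for all large $L$ and there is nothing to prove. We therefore assume \eqref{hyp}. By Lemma \ref{bidisc}, $K$ is holomorphic at $s_c$.

\emph{Step 1: locating the mode.} For small complex $\mu$, set
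\[
k=\tfrac2{\sqrt3}\sqrt{1+\mu^2},\qquad\eta=-ik/2,\qquad s=i(k^3-k).
\]
With $\eta_c=-i/\sqrt3$, we have $\eta=\eta_c+O(\mu^2)$ and
\begin{equation}\label{edge}
p(\xi)+s=\big((\xi-\eta)^2-\mu^2\big)(\xi+2\eta),\qquad s=s_c+i\sqrt3\,\mu^2+O(\mu^4).
\end{equation}
Fix $w$ with $|w|=1$, and let $L\to\infty$ along the arithmetic progression on which $e^{\eta_cL}=w$. Take
\[
\mu=\frac{i\pi}L\Big(1+\frac\tau L\Big),
\]
with $\tau$ in a compact subset of $\mathbb{C}$. Uniformly in $\tau$, we have $\sinh(\mu L)/\mu\to-\tau$, $\cosh\mu L\to-1$ and $e^{\eta L}\to w$.

If $g$ is holomorphic near $\eta_c$, the residues of $g(\xi)e^{\pm\xi L}/((\xi-\eta)^2-\mu^2)$ at $\eta+\mu$ and $\eta-\mu$ add up to
\[
e^{\pm\eta L}\Big(\pm\frac{g(\eta+\mu)+g(\eta-\mu)}2\,\frac{\sinh\mu L}\mu+\frac{g(\eta+\mu)-g(\eta-\mu)}{2\mu}\cosh\mu L\Big).
\]
We use this in \eqref{residue} with $g=1/(\xi+2\eta)$ and with $g=Q(\xi)/(\xi+2\eta)$. At the third root, $p'(-2\eta)\to-3$. Define
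\[
q=Q(\eta_c),\qquad b=q+\frac{Q'(\eta_c)}{\eta_c},
\]
where $Q'=\partial_\xi Q$. Here and in the limits below, $Q$ and $K$ are evaluated at $s=s_c$. Since $9\eta_c^2=-3$, we obtain
\begin{align*}
3\phi^*(L,s)&\to w^{-1}\Big(\frac\tau{\eta_c}-1\Big)-w^2,\\
3\big(Q(\partial_x)\phi\big)(L,s)&\to-w\Big(\frac{q\tau}{\eta_c}+b\Big)-Q(-2\eta_c)w^{-2}.
\end{align*}
Assume that $qw^2\ne1$. By \eqref{F},
\[
3wF_L(s)\to(1-qw^2)\Big(\frac\tau{\eta_c}-\Theta(w)\Big),\qquad
\Theta(w)=\frac{1+bw^2+w^3+Q(-2\eta_c)w^{-1}+3w\det K}{1-qw^2}.
\]
Hurwitz's theorem gives a mode with $\tau=\eta_c\Theta(w)+o(1)$. By \eqref{edge}, its real part is
\[
\Re s=\frac{2\sqrt3\,\pi^2}{L^3}\Im\tau+O(L^{-4})=-\frac{2\pi^2}{L^3}\big(\Re\Theta(w)+o(1)\big).
\]
Thus $\liminf L^3r_K(L)\le2\pi^2\Re\Theta(w)$. We average this inequality over $w$ and $-w$. The odd powers cancel, and we get
\begin{equation}\label{average}
\liminf_{L\to\infty}L^3r_K(L)\le2\pi^2\Re\frac{1+bZ}{1-qZ}\qquad\text{whenever }|Z|=1\text{ and }qZ\ne1.
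\end{equation}

\emph{Step 2: choosing $Z$.} Letting $\omega\uparrow\omega_c$ in the first inequality of \eqref{coeff} gives $|q|\le1$.

If $|q|<1$, the function $(1+bZ)/(1-qZ)$ is holomorphic on the closed unit disc, so its mean over the unit circle is $1$. Its real part is therefore at most $1$ at some point of the circle, and \eqref{average} proves the theorem.

If $|q|=1$, we take $Z=-1/q$. Since $-1/\eta_c=3\eta_c$,
\[
\frac{1+bZ}{1-qZ}=\frac32\Lambda,\qquad\Lambda:=\frac{\eta_cQ'(\eta_c)}q.
\]
It remains to show that $\Re\Lambda\le2/3$. Take $\mu=t\eta_c$ in \eqref{edge}, with $t\downarrow0$. Then $s=i\omega$ with $\omega<\omega_c$. Up to errors $O(t^2)$, we have $s=s_c$ and
\[
\xi_0=(1-t)\eta_c,\qquad\xi_1=-2\eta_c,\qquad\xi_2=(1+t)\eta_c,\qquad
\alpha_2=\frac{\xi_0-\xi_1}{\xi_2-\xi_1}=1-\frac{2t}3.
\]
The third inequality of \eqref{coeff} becomes
\[
1+t\big(\Re\Lambda-\tfrac23\big)+O(t^2)\le1.
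\]
Hence $\Re\Lambda\le2/3$, which completes the proof of Theorem \ref{rate}.\qed

\section{Conclusion}

With the two inputs and two measurements of \cite{BO}, the linearized KdV equation can be exponentially stabilized without an observer and without knowledge of the length. One scalar equation suffices for all lengths and all $L^2$ data. For linear time-invariant compensators with meromorphic transfer function, this property is lost when either input or either measured trace is removed, and the order $L^{-3}$ of the guaranteed rate cannot be improved. Our obstructions do not cover nonlinear or time-varying laws, which might identify $L$ from the measurements. We also do not know whether the constant $2\pi^2$ in Theorem \ref{rate} can be attained.

\begin{thebibliography}{99}

\bibitem{ABHN} W. Arendt, C. J. K. Batty, M. Hieber, and F. Neubrander. \emph{Vector-valued Laplace Transforms and Cauchy Problems}. Birkh\"auser, second edition, 2011.

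\bibitem{BO} A. Batal and T. \"Ozsar\i. Output feedback stabilization of the linearized Korteweg--de Vries equation with right endpoint controllers. \emph{Automatica}, 109:108531, 2019. arXiv:1804.05682.

\bibitem{BCV} L. Baudouin, E. Cr\'epeau, and J. Valein. Two approaches for the stabilization of nonlinear KdV equation with boundary time-delay feedback. \emph{IEEE Trans. Automat. Control}, 64:1403--1414, 2019.

\bibitem{BSZ} J. L. Bona, S. M. Sun, and B.-Y. Zhang. A nonhomogeneous boundary-value problem for the Korteweg--de Vries equation posed on a finite domain. \emph{Comm. Partial Differential Equations}, 28:1391--1436, 2003.

\bibitem{CL} J.-M. Coron and Q. L\"u. Local rapid stabilization for a Korteweg--de Vries equation with a Neumann boundary control on the right. \emph{J. Math. Pures Appl.}, 102:1080--1120, 2014.

\bibitem{GG} O. Glass and S. Guerrero. Controllability of the Korteweg--de Vries equation from the right Dirichlet boundary condition. \emph{Systems Control Lett.}, 59:390--395, 2010.

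\bibitem{HIT} J. K. Hale, E. F. Infante, and F.-S. P. Tsen. Stability in linear delay equations. \emph{J. Math. Anal. Appl.}, 105:533--555, 1985.

\bibitem{JZ} C. Jia and B.-Y. Zhang. Boundary stabilization of the Korteweg--de Vries equation and the Korteweg--de Vries--Burgers equation. \emph{Acta Appl. Math.}, 118:25--47, 2012.

\bibitem{Ka} E. W. Kamen. On the relationship between zero criteria for two-variable polynomials and asymptotic stability of delay differential equations. \emph{IEEE Trans. Automat. Control}, 25:983--984, 1980.

\bibitem{LWY} M. Lichtner, M. Wolfrum, and S. Yanchuk. The spectrum of delay differential equations with large delay. \emph{SIAM J. Math. Anal.}, 43:788--802, 2011.

\bibitem{LK} W.-J. Liu and M. Krsti\'c. Global boundary stabilization of the Korteweg--de Vries--Burgers equation. \emph{Comput. Appl. Math.}, 21:315--354, 2002.

\bibitem{MC} S. Marx and E. Cerpa. Output feedback stabilization of the Korteweg--de Vries equation. \emph{Automatica}, 87:210--217, 2018.

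\bibitem{Ng} H.-M. Nguyen. Local controllability of the Korteweg--de Vries equation with the right Dirichlet control. arXiv:2302.06237, 2023.

\bibitem{NX} J. Niu and S. Xiang. Stability of a Korteweg--de Vries equation close to critical lengths. arXiv:2603.27605, 2026.

\bibitem{OB} T. \"Ozsar\i{} and A. Batal. Pseudo-backstepping and its application to the control of Korteweg--de Vries equation from the right endpoint on a finite domain. \emph{SIAM J. Control Optim.}, 57:1255--1283, 2019.

\bibitem{PVZ} G. Perla Menzala, C. F. Vasconcellos, and E. Zuazua. Stabilization of the Korteweg--de Vries equation with localized damping. \emph{Quart. Appl. Math.}, 60:111--129, 2002.

\bibitem{Pr} J. Pr\"uss. On the spectrum of $C_0$-semigroups. \emph{Trans. Amer. Math. Soc.}, 284:847--857, 1984.

\bibitem{Ros} L. Rosier. Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain. \emph{ESAIM Control Optim. Calc. Var.}, 2:33--55, 1997.

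\bibitem{Zh} B.-Y. Zhang. Boundary stabilization of the Korteweg--de Vries equation. In \emph{Control and Estimation of Distributed Parameter Systems: Nonlinear Phenomena}, Internat. Ser. Numer. Math. 118, pages 371--389. Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
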